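# Chaos without Criticality in Random Recurrent Neural Networks: A Noise-Driven, Nearly Antisymmetric Example with Vanishing Effective Connection Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Hu found that the effective connection strength of a random recurrent network stays near its critical value throughout chaos, and they extended this parameter to networks with correlated reciprocal connections. Here we construct an example that limits how far the link between chaos and criticality can extend. The neurons have firing-rate function $\tanh x+Lx/\sigma$, with $L\ge100$, and receive white noise of sufficiently large strength $\sigma$. The connections are Gaussian, with strength $g\ge\sigma^3$, no self-connections, and reciprocal correlation within $(5Lg)^{-2}$ of $-1$. None of these parameters depends on the number of neurons $N$. We prove that, with probability tending to one as $N\to\infty$, the top Lyapunov exponent exceeds $1/10$. Yet the Jacobian is stable at every state, and the normalized zero-timelag covariance eigenvalues deviate from one by at most $2/\sqrt L$ on average. Under exact antisymmetry the generalized effective connection strength is zero. The proof concerns the finite network over infinite time and uses neither mean-field theory nor a covariance ansatz. It needs the linear term in the firing-rate function, so the case of pure $\tanh$ remains open.

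## 1 Introduction

The eigenvalues of the covariance matrix describe the geometry of neural population activity. In linear random networks, their distribution develops a long tail as the network approaches instability (Hu and Sompolinsky, 2022). Fits of this distribution to recordings often give nearly critical parameters (Morales et al., 2023), which raises the question of what holds a circuit so close to instability.

Shen and Hu (2025) proposed that chaos does. Building on Clark et al. (2023), they described a nonlinear network by a linear one with an effective connection strength $g_{\rm eff}$, a description since derived by a cavity method (Clark, 2026a). For independent connections, $g_{\rm eff}$ is close to its critical value 1 throughout chaos. For connections with reciprocal correlation $\kappa$, they introduced a generalized strength $g_{c,\rm eff}$ and found numerically that it too is close to 1 at strong coupling.

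One may therefore hope for a general principle: a chaotic Gaussian network has $g_{c,\rm eff}$ bounded away from zero and a broad covariance spectrum. Earlier work points in this direction. With independent connections, noise suppresses chaos, and chaos requires an unstable Jacobian (Schuecker et al., 2018). In a related model, the chaotic phase disappears as the connections become antisymmetric (Martorell et al., 2023). Simulations in arXiv:2512.24439 also show the Lyapunov exponent falling toward zero in that limit.

In this study, we show that this principle fails. We give nearly antisymmetric Gaussian networks, with an odd increasing firing-rate function that is concave for positive inputs, in which noise creates chaos far from linear instability. The zero-timelag covariance spectrum of this chaotic state is nearly flat.

The main difficulty is to prove chaos with parameters independent of $N$. Lyapunov exponents of random networks are usually computed by mean-field methods (Sompolinsky et al., 1988; Schuecker et al., 2018; Clark, 2026b). Rigorous results on noise-induced chaos cover planar Hamiltonian systems (Baxendale and Goukasian, 2002), weakly damped Euler-like systems (Bedrossian et al., 2022), and non-dissipative flows (Bedrossian and Wu, 2024; arXiv:2612.31843). They treat a system of given dimension.

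The closest work is that of Bedrossian et al. (2022). We use their relation between Lyapunov exponents and Fisher information, which descends from the entropy methods of Furstenberg (1963) and Baxendale (1989). We replace their hypoelliptic estimate and compactness argument by a test function whose estimates are uniform in $N$. We know of no earlier proof of chaos for large antisymmetric Gaussian networks.

Section 2 defines the model, and Section 3 states the result. Section 4 treats the covariance spectrum and Section 5 the Lyapunov exponent. The longer proofs are in the Appendix.

## 2 Neural network model

The currents $x\in\mathbb R^N$ obey

$$dx=\big(-x+J\phi(x)\big)\,dt+\sigma\,dW,\qquad \phi(x)=\tanh x+\gamma x,\qquad \gamma=L/\sigma. \tag{2.1}$$

Here $W$ is a standard Brownian motion, and scalar functions act entrywise. The connectivity is

$$J=gA,\qquad A=\sqrt{\tfrac{1-\kappa}{2}}\,A^-+\sqrt{\tfrac{1+\kappa}{2}}\,A^+ . \tag{2.2}$$

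The matrices $A^-$ and $A^+$ are antisymmetric and symmetric, respectively. They have zero diagonal, and all their entries above the diagonal are independent $\mathcal N(0,1/N)$ variables. Thus for $i\ne j$, $J_{ij}$ has variance $g^2/N$ and correlation $\kappa$ with $J_{ji}$.

For fixed $J$, we write $\mathbb E$ for the stationary average. The zero-timelag covariance matrices of the currents and rates are $C^x$ and $C^\phi$. The top Lyapunov exponent is

$$\lambda_1=\lim_{t\to\infty}\frac1t\log\left\|\frac{\partial x(t)}{\partial x(0)}\right\|,$$

where the derivative is taken at a fixed realization of the noise. The network is chaotic if $\lambda_1>0$.

Shen and Hu define

$$g_{c,\rm eff}=g(1+\kappa)\beta. \tag{2.3}$$

The dynamic gain $\beta$ is the ratio of the zero-frequency responses of a neuron's rate and current. At $\kappa=0$ it equals $\langle\phi'\rangle$, and (2.3) reduces to $g_{\rm eff}$.

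We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The distance from $z$ to the vectors with at most $\alpha N$ nonzero entries is $d_\alpha(z)$. We set

$$\theta(x)=\operatorname{sech}^2x,\qquad K=\phi''=\theta',\qquad D=\operatorname{diag}\big(\gamma+\theta(x_j)\big).$$

Then $|K|\le\min(1,2\theta)$, and $|K'|$ and $|K''|$ are at most a constant times $\theta$.

Positive constants $c,C$ may depend on $L$, and $C_\sigma$ may also depend on $\sigma$. None depends on $N$, $g$ or $\kappa$. We always take $\sigma$ large given $L$, and $N$ large given $\sigma$. In particular $\gamma\le1$.

## 3 Chaos at vanishing effective connection strength

**Theorem.** *For every $L\ge100$ there is $\sigma_0$ with the following property. Fix $\sigma\ge\sigma_0$. With probability tending to one as $N\to\infty$, simultaneously for all*

$$g\ge\sigma^3,\qquad 0\le1+\kappa\le(5Lg)^{-2}, \tag{3.1}$$

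*the network (2.1)–(2.2) has a unique stationary law, and the following hold.*

*(a) The network is chaotic, with $\lambda_1>1/10$.*

*(b) All eigenvalues of the Jacobian $-I+JD$ have real part at most $-1+1/L$, at every state $x$. The same is true of the time-averaged Jacobian. If the noise is removed, with $\phi$ and $J$ unchanged, every trajectory converges exponentially to zero.*

*(c) Let $\ell_1,\dots,\ell_N$ be the eigenvalues of either $2C^x/\sigma^2$ or $2C^\phi/L^2$. Then*

$$\frac1N\sum_{i=1}^N|\ell_i-1|\le\frac2{\sqrt L}.$$

At $\kappa=-1$, (2.3) gives $g_{c,\rm eff}=0$ for any finite dynamic gain. In the rest of the range (3.1), it gives $|g_{c,\rm eff}|\le|\beta|/(25L^2g)$. We do not solve for $\beta$. Part (b) measures the distance from instability without it.

By (c), explaining a fraction $p$ of the variance takes at least $(p-4/\sqrt L)N$ principal components. For large $L$, this is nearly the number needed for independent, identical neurons.

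### 3.1 Comparison with independent connections

Typical currents have size $\sigma$, so the linear part of $\phi$ supplies most of the rate. The nonlinearity is a small step that is narrow compared with the fluctuations of the current.

With independent connections, such a neuron makes chaos especially close to critical. In the mean-field theory for $\kappa=0$, the current is Gaussian with $\langle x^2\rangle\ge\sigma^2/2$, and the criterion for chaos is $g^2\langle\phi^2\rangle>\langle x^2\rangle$ (Schuecker et al., 2018). Since $\langle\phi'\rangle=\langle x\phi\rangle/\langle x^2\rangle$, this criterion implies

$$g_{\rm eff}^2>\frac{\langle x\phi\rangle^2}{\langle x^2\rangle\langle\phi^2\rangle}\ge1-\frac{\langle(\phi-\gamma x)^2\rangle}{\langle\phi^2\rangle}\ge1-\frac2{L^2}.$$

The loss of near-criticality in the Theorem therefore depends on the reciprocal correlation and cannot be attributed to the neuron alone.

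### 3.2 Connectivity and stability

Apart from its zero diagonal, we use only the following properties of $A$. They are proved in Appendix A.

**Lemma 1.** *There is an absolute constant $c_0>0$ such that, for each large $\sigma$, the following hold throughout (3.1) with probability tending to one.*

1. *$\|A\|\le3$ and $\|J+J^T\|\le1/L$.*
2. *Every principal submatrix $A_{BB}$ with $|B|\le\sigma^{-0.76}N$ has norm at most $\sigma^{-0.37}$.*
3. *For every $z\in\mathbb R^N$, $\;c_0|z|\le d_{0.31}(z)+d_{0.6}(Az)$.*

From now on, $A$ is a fixed matrix with these properties.

*Proof of (b).* For any diagonal $D$ with entries in $(0,2]$, the matrix $JD$ is similar to $D^{1/2}JD^{1/2}$. The symmetric part of the latter has norm at most $1/L$. This proves both statements about eigenvalues.

Let $H(x)=\sum_j\int_0^{x_j}\phi$. Then $\gamma|x|^2/2\le H\le x\cdot\phi$ and $|\phi|^2\le2\,x\cdot\phi$. The generator $\mathcal L$ of (2.1) therefore satisfies

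$$\mathcal LH\le-(1-1/L)\,x\cdot\phi+\frac{\sigma^2}2\sum_j\phi'(x_j). \tag{3.2}$$

Without noise the last term is absent, so $H$ decays exponentially. ∎

With noise, (3.2) and ellipticity give a unique stationary law with finite second moments (Khasminskii, 2012). By uniqueness it is invariant under $x\mapsto-x$, so currents and rates have mean zero. The Jacobian is bounded, so the subadditive ergodic theorem shows that $\lambda_1$ exists and is almost surely constant.

## 4 Fisher information and covariance spectrum

Let $v$ be the direction of an infinitesimal perturbation. The pair $(x,v)$ is a Markov process on $\mathbb R^N\times S^{N-1}$. The next lemma is an inequality form of the identity of Bedrossian et al. (2022). Appendix B gives a proof that avoids their assumption of a unique stationary density.

**Lemma 2.** *The process $(x,v)$ has a stationary law $\mu$ and a score $\psi(x,v)\in\mathbb R^N$ such that*

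$$\mathbb E\sum_j\partial_{x_j}F_j=-\mathbb E\,F\cdot\psi,\qquad \frac{\sigma^2}2\,\mathbb E|\psi|^2\le(\lambda_1+2)N. \tag{4.1}$$

*The first formula holds whenever each $F_j(x,v)$ is absolutely continuous in $x_j$, with $F_j$ and $\partial_{x_j}F_j$ square integrable. The stationary law of $x$ alone has a score $\psi_0$ with $\frac{\sigma^2}2\mathbb E|\psi_0|^2=N$.*

*Proof of (c).* Put $z=\sqrt2\,x/\sigma$ and $\hat\psi_0=\sigma\psi_0/\sqrt2$. Integration by parts with $F_j=\tanh x_j$ gives $\mathbb E\sum_j\theta(x_j)\le\sqrt2N/\sigma$. Averaging (3.2) and using $x\cdot\phi\ge\gamma|x|^2$, we obtain

$$\mathbb E|z|^2\le\frac{1+\sqrt2/L}{1-1/L}\,N\le\Big(1+\frac{2.5}L\Big)N. \tag{4.2}$$

Integration by parts also gives $\mathbb E\,z\hat\psi_0^T=-I$. Hence

$$\mathbb E|z+\hat\psi_0|^2\le\frac{2.5N}{L},\qquad \mathbb E\,zz^T-I=\mathbb E\,z(z+\hat\psi_0)^T.$$

By Cauchy–Schwarz, the last matrix has trace norm at most $1.61N/\sqrt L$. This proves (c) for the currents.

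The normalized rate vector $\sqrt2\,\phi/L$ differs from $z$ by a vector of length at most $\sqrt{2N}/L$. The two covariance matrices thus differ in trace norm by at most $3N/L\le0.3N/\sqrt L$, which proves (c) for the rates. ∎

## 5 Lower bound on the Lyapunov exponent

Suppose that $\lambda_1\le1/10$. By (4.1), the law of $x$ given $v$ then varies only on the large scale $\sigma$, on average over neurons. But the effect of neuron $j$ on the perturbation depends on $x_j$ on the scale 1, through $\phi'(x_j)$. We show that these two facts are incompatible.

Neuron $j$ affects the perturbation only if $v_j$ is appreciable, and $v$ could be concentrated on a few neurons. Borrowing the distance to sparse vectors from Rudelson and Vershynin (2008), we measure the typical size of its entries by

$$s=s(v)=d_{0.3}(v)/\sqrt N .$$

At least $0.3N$ entries satisfy $|v_j|\ge s$, and at least $N/2$ satisfy $|v_j|\le3s$. For $s>0$, define

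$$y=A^T\tanh(v/s),\qquad \mathcal S(v)=\{j:|v_j|\ge s,\ |y_j|\le30\}.$$

For $s=0$, let $\mathcal S(v)$ contain all neurons. Since $|y|^2\le9N$, we always have $|\mathcal S(v)|\ge0.29N$. We will bound

$$\Omega=\mathbb E\sum_{j\in\mathcal S(v)}K(x_j)^2$$

from both sides, with the average taken under $\mu$.

**Lemma 3.** *If $\lambda_1\le1/10$, then $\Omega\ge cN/\sigma$.*

*Proof.* Let $\hat\psi=\sigma\psi/\sqrt2$. By (4.1) and (4.2),

$$\mathbb E|\hat\psi|^2\le2.1N,\qquad \mathbb E|\hat\psi+z|^2\le(2.1-2+1.025)N=1.125N.$$

Consider the measure $N^{-1}\sum_j\mathbb E[\mathbf 1_{j\in\mathcal S(v)}\delta_{z_j}]$ on the line. Its mass is at least $0.29$. By (4.1), its distributional derivative is $N^{-1}\sum_j\mathbb E[\mathbf 1_{j\in\mathcal S(v)}\hat\psi_j\delta_{z_j}]$. It therefore has an absolutely continuous density, which we write as $u^2$ with $u\ge0$. Cauchy–Schwarz gives

$$4\int u'(z)^2\,dz\le2.1,\qquad \int\big(2u'(z)+zu(z)\big)^2dz\le1.125 .$$

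Write $u(z)=(u(0)+p(z))e^{-z^2/4}$. Then $p(0)=0$ and $2u'+zu=2p'e^{-z^2/4}$. Apply the Gaussian Poincaré inequality to the odd extension of $p$ from each half-line. This yields

$$\int p^2e^{-z^2/2}\,dz\le\int p'^2e^{-z^2/2}\,dz\le\frac{1.125}4.$$

By the triangle inequality in $L^2$,

$$\sqrt{0.29}\le(2\pi)^{1/4}u(0)+\sqrt{1.125/4},$$

so $u(0)\ge1/200$. Moreover $|u(z)-u(0)|\le\sqrt{|z|}$, so $u\ge1/400$ on a fixed interval around zero. It follows that $\Omega=N\int K(\sigma z/\sqrt2)^2u(z)^2\,dz\ge cN/\sigma$. ∎

**Lemma 4.** *If $\lambda_1\le1/10$, then $\Omega\le CN\sigma^{-1.02}+C_\sigma\sqrt N$.*

The proof is in Appendices C and D. It uses a finite-time version of the commutator idea of Hörmander (1967). Shifting $x_j$ and running the dynamics briefly moves $v$ along column $j$ of $A$, by an amount proportional to $K(x_j)v_j$. A bounded function of $y_j$ detects this motion, while (4.1) limits how much can be detected.

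*Proof of (a).* Choose $\sigma_0$ so that $C\sigma^{-0.02}<c/2$ for $\sigma\ge\sigma_0$. Lemmas 3 and 4 then contradict each other for all large $N$, uniformly over (3.1). Hence $\lambda_1>1/10$. ∎

## 6 Discussion

The Theorem separates chaos from proximity to linear instability. No positive lower bound on $g_{c,\rm eff}$ can hold for all chaotic Gaussian networks with $\kappa\ge-1$, even if $\phi$ is smooth, odd, increasing and concave for positive inputs. Nor does chaos force a broad zero-timelag spectrum. Two other features of the phase diagram for $\kappa=0$ also fail here: noise creates chaos, and it does so while every Jacobian is stable.

The example does not contradict the calculations of Shen and Hu. It has $g(1+\kappa)$ small, and it says nothing about $g\to\infty$ at a fixed $\kappa>-1$. It shows that any general version of their mechanism needs a hypothesis beyond chaos.

Three limitations remain.

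- The linear term in $\phi$ is needed in the proof. It gives the near-equality (4.2), and it prevents a perturbation from remaining hidden on saturated neurons.
- Part (c) controls the share of variance in the leading components. It does not bound the participation ratio, which is sensitive to a few outliers. It also does not concern frequency-resolved spectra, which can be broad even in linear antisymmetric networks.
- The constant $1/10$ comes from the margin in Lemma 3. We expect the true exponent to grow with $g$, but have not proved this.

## References

Baxendale, P. H. (1989). Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Relat. Fields* 81, 521–554.

Baxendale, P. H. and Goukasian, L. (2002). Lyapunov exponents for small random perturbations of Hamiltonian systems. *Ann. Probab.* 30, 101–134.

Bedrossian, J., Blumenthal, A., and Punshon-Smith, S. (2022). A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Invent. Math.* 227, 429–516.

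Bedrossian, J. and Wu, C.-H. (2024). A quantitative dichotomy for Lyapunov exponents of non-dissipative SDEs with an application to electrodynamics. arXiv:2406.00220.

Clark, D. G. (2026a). Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489.

Clark, D. G. (2026b). Lyapunov spectrum of random neural networks. arXiv:2610.12426.

Clark, D. G., Abbott, L. F., and Litwin-Kumar, A. (2023). Dimension of activity in random neural networks. *Phys. Rev. Lett.* 131, 118401.

Furstenberg, H. (1963). Noncommuting random products. *Trans. Amer. Math. Soc.* 108, 377–428.

Hörmander, L. (1967). Hypoelliptic second order differential equations. *Acta Math.* 119, 147–171.

Hu, Y. and Sompolinsky, H. (2022). The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics. *PLoS Comput. Biol.* 18, e1010327.

Khasminskii, R. (2012). *Stochastic Stability of Differential Equations*, 2nd ed. Springer.

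Martorell, C., Calvo, R., Annibale, A., and Muñoz, M. A. (2023). Dynamically selected steady states and criticality in non-reciprocal networks. arXiv:2312.12039.

Morales, G. B., di Santo, S., and Muñoz, M. A. (2023). Quasiuniversal scaling in mouse-brain neuronal activity stems from edge-of-instability critical dynamics. *PNAS* 120, e2208998120.

Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 600–633.

Schuecker, J., Goedeke, S., and Helias, M. (2018). Optimal sequence memory in driven random networks. *Phys. Rev. X* 8, 041029.

Shen, X. and Hu, Y. (2025). Covariance spectrum in nonlinear recurrent neural networks: a near-critical effective connection strength throughout chaos. arXiv:2508.05288.

Sompolinsky, H., Crisanti, A., and Sommers, H.-J. (1988). Chaos in random neural networks. *Phys. Rev. Lett.* 61, 259–262.

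Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

arXiv:2512.24439. Complexity and dynamics of partially symmetric random neural networks.

arXiv:2612.31843. Lyapunov exponents of volume-preserving stochastic flows: quantitative lower bounds and positivity criteria.

# Appendix

## A Random matrix results: proof of Lemma 1

With probability tending to one, $\|A^\pm\|\le2.5$. Then (3.1) gives $\|A-A^-\|\le\sigma^{-3}$ and

$$\|J+J^T\|=g\sqrt{2(1+\kappa)}\,\|A^+\|\le1/L.$$

This proves property 1. The remaining events involve only $A^-$, so they are uniform in $g$ and $\kappa$.

For a fixed set $B$ of size $m$,

$$\Pr\Big(\|A^-_{BB}\|>C(\sqrt m+t)/\sqrt N\Big)\le2e^{-t^2}$$

(Vershynin, 2018, Theorem 4.4.5, applied to the upper triangle). Take $m=\lfloor\sigma^{-0.76}N\rfloor$ and $t^2=2m\log(eN/m)$. A union bound gives $\|A^-_{BB}\|\le C\sigma^{-0.38}\sqrt{\log\sigma}$ for all $|B|\le m$. This proves property 2.

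For a fixed unit vector $z$, the vector $A^-z$ is Gaussian with covariance $(I-zz^T)/N$. Restricted to a set $R$ of at least $0.4N$ coordinates, this covariance has at least $0.39N$ eigenvalues equal to $1/N$. Bounding the Gaussian density on a ball gives, for small $\eta$,

$$\Pr\big(|(A^-z)_R|\le4\eta\big)\le(12\eta)^{0.39N}.$$

The unit vectors with at most $0.31N$ nonzero entries have an $\eta$-net of size at most $2^N(3/\eta)^{0.31N}$, and there are at most $2^N$ sets $R$. For a sufficiently small absolute $\eta$, the union bound tends to zero. Passing from the net to all such vectors, and from $A^-$ to $A$, gives $d_{0.6}(Az)\ge\eta$.

Splitting a general $z$ into its best sparse approximation and a remainder yields

$$d_{0.6}(Az)\ge\eta|z|-(3+\eta)\,d_{0.31}(z).$$

This proves property 3 with $c_0=\eta/4$. ∎

## B Fisher information bound: proof of Lemma 2

Let $\Lambda=-I+JD$. The direction evolves by $\dot v=\Lambda v-(v\cdot\Lambda v)v$. Since $J$ has zero diagonal, $\operatorname{tr}\Lambda=-N$. The joint drift $b$ of $(x,v)$ therefore has divergence

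$$\operatorname{div}b=\operatorname{tr}\Lambda+(\operatorname{tr}\Lambda-N\,v\cdot\Lambda v)=-N(2+v\cdot\Lambda v),$$

which is bounded.

Add $\eta$ times the spherical Laplacian to the generator, and call the result $\mathcal L_\eta$. The sphere is compact, so there is a stationary law $\mu_\eta$ with the original $x$-marginal. By ellipticity it has a smooth positive density $f$. For $\Psi\in C^2$ and smooth compactly supported $\zeta$, the equation $\mathcal L_\eta^*f=0$ gives

$$\int\Psi(f)\,\mathcal L_\eta\zeta=\int\zeta\Big[\Psi''(f)\Big(\tfrac{\sigma^2}2|\nabla_xf|^2+\eta|\nabla_vf|^2\Big)+\big(f\Psi'(f)-\Psi(f)\big)\operatorname{div}b\Big].$$

Choose $\Psi(0)=\Psi'(0)=0$, with $\Psi''$ compactly supported in $(0,\infty)$ and $0\le\Psi''(t)\le1/t$. Then $\Psi(f)/f$ is bounded and $0\le f\Psi'(f)-\Psi(f)\le f$.

Let $\zeta=\zeta_0(x/R)$ increase to 1. The drift grows at most linearly, so $\mathcal L_\eta\zeta$ is uniformly bounded and tends to zero pointwise. The left side thus tends to zero. Letting $\Psi''(t)$ increase to $1/t$, we obtain

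$$\frac{\sigma^2}2\int\frac{|\nabla_xf|^2}f\le N\int(2+v\cdot\Lambda v)\,d\mu_\eta .$$

The same computation without $v$ gives the equality for $\psi_0$.

Let $\mu$ be a weak limit point of $\mu_\eta$ as $\eta\to0$. It is stationary for the original process. The integral $\int v\cdot\Lambda v\,d\mu$ is the mean logarithmic growth rate of a perturbation, so it is at most $\lambda_1$. Integration by parts, Cauchy–Schwarz and passage to the limit give

$$\Big|\mathbb E\sum_j\partial_{x_j}F_j\Big|^2\le\frac{2N(\lambda_1+2)}{\sigma^2}\,\mathbb E|F|^2$$

for smooth compactly supported $F$. The Riesz representation theorem now gives $\psi$.

For almost every $v$, the conditional law of $x$ consequently has a density $f_v\in W^{1,1}$ with $\nabla f_v=\psi f_v$. Integrating along coordinate lines extends the formula to the stated class of $F$. ∎

## C Most time steps change the perturbation little

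In this appendix and the next, assume $\lambda_1\le1/10$, so that $\mathbb E|\psi|^2\le CN/\sigma^2$. Let $a_j(x,v)\ge0$ be functions such that $a_j$ does not depend on $x_j$. Apply (4.1) first with $F_j=a_j\tanh x_j$, and then with $F_j$ equal to $x_j$ clipped to $[-\ell,\ell]$. This gives

$$\mathbb E\sum_ja_j\theta(x_j)\le\frac{C\sqrt N}\sigma\big(\mathbb E|a|^2\big)^{1/2},\qquad \mathbb E\,\#\{j:|x_j|\le\ell\}\le\frac{C\ell N}\sigma. \tag{C.1}$$

Measure time in units of $1/g$. The currents and an unnormalized perturbation then obey

$$dx=\big(A\phi(x)-x/g\big)dt+\sqrt\nu\,dW,\qquad \dot v=ADv,\qquad \nu=\sigma^2/g\le1/\sigma .$$

We have dropped the scalar damping of $v$, which does not affect its direction. Start from $\mu$, with $|v(0)|=1$, so that $(x,v/|v|)$ is stationary. Set

$$\delta=\sigma^{-0.4},\qquad \tau_0=1/24 .$$

**Few neurons visit the nonlinear region.** Let $B_\tau$ be the set of $j$ such that $|x_j(r)|<\log\sigma$ for some $r\in[0,\tau]$. For $j\notin B_\tau$, we have $\theta(x_j)\le4\sigma^{-2}$ and $D_{jj}\le2\gamma$ throughout this interval.

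A neuron in $B_\tau$ either starts within $\ell+\log\sigma$ of zero or moves at least a distance $\ell$. By (4.2), the drift has mean squared norm at most $CN$. Thus (C.1) and the Markov and Doob inequalities give

$$\frac{\mathbb E|B_\tau|}N\le C\,\frac{\ell+\log\sigma}\sigma+C\,\frac{\tau^2+\nu\tau}{\ell^2}.$$

Taking $(\tau,\ell)=(\delta,1)$ and $(\tau_0,\sqrt\sigma)$, we obtain

$$\Pr\big(|B_\delta|>\sigma^{-0.76}N\big)\le C\sigma^{-0.04},\qquad \Pr\big(|B_{\tau_0}|>N/100\big)\le C\sigma^{-1/2}. \tag{C.2}$$

**Displacement of the perturbation.** For $0\le t<t'\le\tau_0$, define

$$U(t,t')=\int_t^{t'}Dv\,dr,\qquad \Delta(t,t')=\Big|\Big(\int_t^{t'}D\,dr\Big)v(t)\Big| .$$

Then $v(r)-v(t)=AU(t,r)$, and so

$$U(t,t')=\Big(\int_t^{t'}D\,dr\Big)v(t)+\int_t^{t'}DAU(t,r)\,dr.$$

Because $D$ is diagonal and positive, $\Delta(t,r)$ increases with $r$. Since $\|DA\|\tau_0\le1/4$, we get $|U(t,r)|\le\frac43\Delta(t,t')$ for $r\in[t,t']$. Therefore

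$$|v(r)-v(t)|\le4\Delta(t,t')\quad(t\le r\le t'),\qquad |U(t,t')|\ge\tfrac23\Delta(t,t'). \tag{C.3}$$

Write $m(t)=\sqrt N\,s(v(t))$. Call the step $[t,t+\delta]$ *regular* if

$$m(t)\ge\sigma^{-2}|v(t)|\qquad\text{and}\qquad\Delta(t,t+\delta)\le\sigma^{-0.15}m(t). \tag{C.4}$$

**Lemma 5.** *The step $[0,\delta]$ is regular with probability at least $1-C\sigma^{-0.1}\log\sigma$.*

*Proof.* Work on the event $|B_{\tau_0}|\le N/100$, and take $0\le t<t'\le\tau_0$. Remove from $U=U(t,t')$ the coordinates in $B_{\tau_0}$ and those of the $\lfloor0.3N\rfloor$ largest entries of $v(t)$. By (C.3),

$$d_{0.31}(U)\le2\gamma\tau_0\big(m(t)+4\Delta(t,t')\big).$$

Also $d_{0.6}(AU)=d_{0.6}(v(t')-v(t))\le m(t)+m(t')$. Combine these bounds with property 3 of Lemma 1 and (C.3). For small $\gamma$, the result is

$$\Delta(t,t')\le C\big(m(t)+m(t')\big). \tag{C.5}$$

Consider the $n=\lfloor\tau_0/\delta\rfloor$ steps starting at $t_k=k\delta$, $0\le k<n$. Throughout the window, $1/2\le|v|\le2$. Distinct grid points satisfy $\Delta(t,t')\ge\gamma\delta/2=L\sigma^{-1.4}/2$. By (C.5), at most one grid point violates the first condition in (C.4).

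Divide the other grid points into $O(\log\sigma)$ classes according to the dyadic interval $[a,2a)$ containing $m(t_k)$. Let $t$ and $t'$ be the first and last points of a class. For $t\le t_k<t'$, (C.3) gives

$$\Delta(t_k,t_k+\delta)\le\Big|\Big(\int_{t_k}^{t_k+\delta}D\,dr\Big)v(t)\Big|+8\delta\,\Delta(t,t').$$

The squares of the first terms on the right sum to at most $\Delta(t,t')^2$, again because $D$ is diagonal and positive. Hence

$$\sum_{t\le t_k<t'}\Delta(t_k,t_k+\delta)^2\le C\Delta(t,t')^2\le Ca^2.$$

Each class thus contains at most $C\sigma^{0.3}$ irregular steps. In total, at most $C\sigma^{0.3}\log\sigma$ of the $n\ge c\sigma^{0.4}$ steps are irregular. Stationarity and (C.2) complete the proof. ∎

## D The test function: proof of Lemma 4

Write $X=x(\delta)$ and $V=v(\delta)$. Let $M(t,r)$ be the propagator of $\dot v=ADv$, and put

$$Q(r)=\frac{\partial x(r)}{\partial X}=e^{(\delta-r)/g}M(r,\delta).$$

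On $[0,\delta]$, both $M$ and $Q$ have norm at most 2.

For fixed noise $W$, the map $x(0)\mapsto X$ is a diffeomorphism. Its Jacobian determinant is constant because $\operatorname{tr}(AD)=0$. The noise is independent of $(x(0),v(0))$. Conditionally on $(v(0),W)$, the vector $X$ therefore has score $\tilde\psi=Q(0)^T\psi$, where $\psi$ is evaluated at time zero. In particular $|\tilde\psi|\le2|\psi|$.

We can now integrate by parts in $X$ in two ways. By stationarity, we can use (4.1) with $V/|V|$ held fixed. Alternatively, we can use $\tilde\psi$ with $(v(0),W)$ held fixed, in which case $V$ is a smooth function of $X$.

### D.1 A cutoff

Given $(v(0),W)$, let $\mathcal G$ be the closed set of $X$ for which the step is regular and $|B_\delta|\le\sigma^{-0.76}N$. Define

$$\chi=\big(1-\sigma^3\operatorname{dist}(X,\mathcal G)\big)_+,$$

with $\chi=0$ if $\mathcal G$ is empty. Then $|\nabla_X\chi|\le\sigma^3$. By (C.2) and Lemma 5, $\Pr(\chi<1)\le C\sigma^{-0.04}$.

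Moving $X$ by at most $\sigma^{-3}$ changes each $\theta(x_j(r))$ by at most $2\sigma^{-3}$. Also, $d_{0.3}$ is 1-Lipschitz, so (C.3) and (C.4) show that $s(V)$ is within a factor 2 of $s(v(0))$ on the support of $\chi$. Writing $s=s(V)$ and $\Delta=\Delta(0,\delta)$, we have on this support

$$\sqrt N s\ge\tfrac12\sigma^{-2},\qquad \gamma\delta\le\Delta\le4\sigma^{-0.15}\sqrt Ns . \tag{D.1}$$

There is also a set $B$ with $|B|\le\sigma^{-0.76}N$, outside which $\theta(x_j(r))\le5\sigma^{-2}$ throughout the step.

Let $\xi_j=\int_0^\delta\theta(x_j)|v_j|\,dr$. By (C.3), $|\xi|\le2\Delta$. The part of $\xi$ outside $B$ has norm at most $10\delta\sigma^{-2}\le\Delta/\sigma$.

Now take any vector $q$ with $|q_j|\le2\xi_j$ for all $j$. Split both $q$ and $D=D(r)$ into their parts on and off $B$. Use property 2 of Lemma 1 on $B$, and $D_{jj}\le2\gamma$ off $B$. This gives

$$|DAq|+\|DA\operatorname{diag}q\|_F+\|(\operatorname{diag}q)AD\|_F\le C\sigma^{-0.37}\Delta\le C\sigma^{-0.52}\sqrt Ns . \tag{D.2}$$

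### D.2 Two integrations by parts

With $y$ as in Section 5, define

$$G_j(v)=h\big(v_j/s(v)\big)\tanh y_j,\qquad h(u)=\frac u{1+u^2},$$

and set $G=0$ if $s(v)=0$. Then $|G_j|\le1$, and $G$ depends only on $v/|v|$. Put

$$k_j=K(X_j),\qquad T=\sum_jK'(X_j)G_j(V).$$

By (C.1), $\mathbb E|k|^2\le CN/\sigma$.

First hold $V/|V|$ fixed, and apply (4.1) to $F_j=k_jG_j\tanh(T/\sqrt N)$. The divergence of $F$ is $T\tanh(T/\sqrt N)+O(\sqrt N)$. Since $|T|\le T\tanh(T/\sqrt N)+\sqrt N$, Cauchy–Schwarz gives

$$\mathbb E|T|\le CN\sigma^{-3/2}+C\sqrt N .$$

Next hold $(v(0),W)$ fixed, and take $F_j=\chi k_jG_j(V)$. This is Lipschitz in $X$ by (D.1). Its divergence is $\chi T+\chi\Theta+O(\sigma^3\sqrt N)$, where

$$\Theta=\sum_jk_j\,\frac{\partial\,G_j(V)}{\partial X_j}.$$

Integrating by parts and using the bound on $\mathbb E|T|$, we obtain

$$|\mathbb E\,\chi\Theta|\le CN\sigma^{-3/2}+C_\sigma\sqrt N . \tag{D.3}$$

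### D.3 Evaluating the derivative

All pointwise estimates in this subsection are on the support of $\chi$. Let $\Gamma$ be the derivative of $G$ at $V$ with $s$ held fixed:

$$\Gamma=\frac1s\Big[\operatorname{diag}\big(h(V/s)\,\theta(y)\big)\,A^T\operatorname{diag}\theta(V/s)+\operatorname{diag}\big(h'(V/s)\tanh y\big)\Big].$$

Then $\|\Gamma\|\le C/s$. Since $A_{jj}=0$,

$$w_j:=V_j(\Gamma A)_{jj}=\frac{V_j^2}{s^2+V_j^2}\,\theta(y_j)\sum_iA_{ij}^2\,\theta(V_i/s)\ge0 .$$

Property 3 of Lemma 1, applied to the $j$th basis vector, shows that any $N/2$ entries of column $j$ of $A$ have squared norm at least $c_0^2$. At least $N/2$ indices satisfy $|V_i|\le3s$. Therefore

$$c\,\mathbf 1_{j\in\mathcal S(V)}\le w_j\le9 . \tag{D.4}$$

We now reduce $\Theta$ to $\delta\sum_jw_jk_j^2$ in four steps.

*Step 1: dependence through $s$.* Variation of constants gives

$$Y:=\frac{\partial V}{\partial X}=\int_0^\delta M(\delta,r)\,A\operatorname{diag}\big(K(x(r))v(r)\big)\,Q(r)\,dr .$$

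Thus $\|Y\|\le C$ and $|\nabla_Xs|\le C/\sqrt N$. The functions $uh'(u)$ and $u\theta(u)$ are bounded, so $|\partial_sG|\le C\sqrt N/s$. By (D.1),

$$\Theta=\operatorname{tr}\big[(\operatorname{diag}k)\,\Gamma Y\big]+O(\sigma^2\sqrt N).$$

*Step 2: removing the propagators.* Let $Z(r)=\operatorname{diag}\int_0^rK(x)v\,dr'$. We have $\partial_rM(\delta,r)=-M(\delta,r)AD$ and $\dot Q=(AD-I/g)Q$. Integration by parts in $r$ gives

$$Y-AZ(\delta)=\int_0^\delta M(\delta,r)\,A\,\big[DAZ-ZAD+Z/g\big]\,Q\,dr .$$

The entries of $Z$ satisfy $|Z_{jj}|\le2\xi_j$. By (D.2), the right side has Frobenius norm at most $C\delta\sigma^{-0.52}\sqrt Ns$. Up to an error $C\delta\sigma^{-0.52}\sqrt N|k|$, the trace in Step 1 therefore equals

$$\sum_jk_j(\Gamma A)_{jj}\int_0^\delta K(x_j(r))\,v_j(r)\,dr . \tag{D.5}$$

The error has expectation at most $C\delta N\sigma^{-1.02}$.

*Step 3: replacing $v(r)$ by $V$.* Write

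$$V-v(r)=A\int_r^\delta\theta(x)v\,dr'+\gamma A\int_r^\delta(v-V)\,dr'+\gamma(\delta-r)AV .$$

Multiply entrywise by $K(x(r))$, and recall that $|K(x_j)|\le2D_{jj}$. The first term then has norm at most $C\sigma^{-0.52}\sqrt Ns$, by (D.2). The second has norm at most $C\gamma\delta\Delta$, by (C.3), which is smaller. Their contribution to (D.5) obeys the same bound as the error in Step 2.

By (D.1), the third term contributes at most

$$\frac{C\gamma\delta^2}s\sum_j\theta(X_j)|(AV)_j|\le C\delta\sigma^{-0.15}\sqrt N\sum_j\theta(X_j)\frac{|(AV)_j|}{|V|}.$$

By stationarity and (C.1), this has expectation at most $C\delta N\sigma^{-1.15}$.

*Step 4: replacing $x(r)$ by $X$.* What remains of (D.5) is $\sum_jw_jk_j\int_0^\delta K(x_j(r))\,dr$. The input $(A\phi)_j$ does not depend on $x_j$, and $\mathbb E|A\phi|^2\le CN$. We may therefore use (C.1) with $a_j=|(A\phi)_j|$ to bound the drift in Itô's formula for $K(x_j)$. The Itô isometry bounds the martingale term. Together they give

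$$\mathbb E\sum_j|K(x_j(r))-k_j|\le\frac{C\delta N}\sigma+CN\sqrt{\frac{\nu\delta}\sigma}\le CN\sigma^{-1.2}.$$

Since $|w_jk_j|\le9$, this last replacement costs at most $C\delta N\sigma^{-1.2}$ in expectation.

### D.4 Conclusion

Combine the four steps with (D.3) and divide by $\delta=\sigma^{-0.4}$. By (D.4),

$$c\,\mathbb E\Big[\chi\sum_{j\in\mathcal S(V)}k_j^2\Big]\le\mathbb E\Big[\chi\sum_jw_jk_j^2\Big]\le CN\sigma^{-1.02}+C_\sigma\sqrt N .$$

To remove the cutoff, integrate by parts once more at fixed $(v(0),W)$, with $F_j=(1-\chi)\tanh X_j$. This gives

$$\mathbb E\Big[(1-\chi)\sum_j\theta(X_j)\Big]\le\frac{CN}\sigma\Pr(\chi<1)^{1/2}+\sigma^3\sqrt N\le CN\sigma^{-1.02}+\sigma^3\sqrt N .$$

Finally, $k_j^2\le2\theta(X_j)$, and $(X,V/|V|)$ has law $\mu$. The last two displays therefore give $\Omega\le CN\sigma^{-1.02}+C_\sigma\sqrt N$. ∎
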